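# WHICH VECTORS OF AN ACCELERATED GRADIENT METHOD MAY BE PROJECTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga, Karas and Rossetto adapted Nesterov's method to a convex constraint by projecting its two stored vectors, the iterate and the center of the estimating quadratic. We ask whether this works for the faster methods found later, and whether it matters which vectors are stored. We keep the center and move the other stored vector along the line through the two. Its position is a parameter $c>-1$, with $c=0$ for their choice. The objective is convex, with a known Lipschitz constant $L$ for its gradient on $\mathbb R^n$. For Nesterov's method without strong convexity, the usual bound holds at the projected gradient point, for all initial curvatures, exactly when $c\le1$. For the optimized gradient method the threshold is $c=0$. If $c\le0$, it reaches an error of at most $LR^2/k^2$ after any number $k$ of gradients, counting one preliminary projected gradient step, where $R$ is the initial distance to a solution. This leading constant is the best possible. If $c>0$, its worst-case error over all dimensions grows exponentially. The triple momentum method has the same threshold as the condition number tends to infinity.

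## 1. Introduction.

Our subject is the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\Omega .$$

The set $\Omega\subset\mathbb R^n$ is closed and convex, and its projection $P_\Omega$ is available. The function $f$ is convex, and its gradient is $L$-Lipschitz on all of $\mathbb R^n$. We know $L$ and a strong convexity constant $\mu\in[0,L)$, and write $q=\mu/L$. A solution $x^*$ exists, with value $f^*$.

**Projecting the stored vectors:** an accelerated method for unconstrained problems carries an iterate $x_k$ and a center $v_k$. Gonzaga, Karas and Rossetto [8] proved that Nesterov's method [15] solves (P) if each unconstrained iteration is followed by projecting these two vectors.

The unconstrained method could equally well store $v_k$ and any other point on the line through $x_k$ and $v_k$. This change of coordinates does not commute with projection, so one unconstrained method yields a family of constrained ones. Which of them work? The same question applies to the optimized gradient method [7, 11] and the triple momentum method [18], which have the same form and better bounds.

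**The thresholds:** we locate the second stored point by a number $c>-1$. The value $c=0$ gives $x_k$, positive values move it towards $v_k$, and $c=1$ gives, asymptotically, Nesterov's next gradient point.

| Method | Convergence | Failure |
|---|---|---|
| Nesterov, $\mu=0$ | $c\le1$: the usual bound, at the projected gradient point (Theorem 2.2) | $c>1$: a cycle, if the initial curvature is small (Theorem 3.1) |
| Optimized gradient, $\mu=0$ | $c\le0$: $LR^2/k^2$, with one preliminary step (Corollary 2.4) | $c>0$: exponential growth, in dimension $k+O(1)$ (Theorem 3.5) |
| Triple momentum | $c\le0$, $q\le1/4$: factor $(1-\sqrt q)^2/(1-q/2)$ (Theorem 2.5) | $c>0$: a cycle, for all small $q$ (Theorem 3.4) |

For the two faster methods, the pair chosen in [8] is therefore exactly the limiting one.

**Earlier work:** other variants of Nesterov's method that evaluate gradients only at feasible points appear in [1, 2, 12]. FISTA [3] guarantees about $2LR^2/k^2$. Drori [6] proved that in high dimension no deterministic method can guarantee less than $(1-o(1))LR^2/k^2$.

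The extensions of the faster methods that we know use specially designed updates.

- OptISTA [10] is exactly optimal, but its step lengths depend on a final iteration fixed in advance.
- The proximal optimized gradient method [16] has a proved bound about $1.29$ times the optimum [4].
- Prox-ITEM [17] is exactly optimal for the distance to the solution when $\mu>0$. The factor $(1-\sqrt q)^2$ is thus already attainable under constraints.
- Li, Lestas and Nagahara [14] preserve linear rate bounds by projecting in a norm obtained from a Lyapunov function.

We know of no earlier determination of the thresholds above. To our knowledge, Corollary 2.4 is also the first bound under constraints with the optimal leading constant at every iteration of a single run.

Our potentials extend the unconstrained ones described in [5]. The averaging in Theorem 2.2 is in the spirit of the dynamic multipliers of [13]. Fitting a function to a prescribed cycle is a known technique [9].

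The following tool is used in all the convergence proofs.

**Lemma 1.1.** *Let $F$ be convex, with $M$-Lipschitz gradient on $\mathbb R^n$. Attach to a point $y$ the quantities*
$$d=\nabla F(y),\qquad p=My-d,\qquad \varphi=MF(y)-\tfrac12\|d\|^2,$$
*and attach $d',p',\varphi'$ to $y'$ in the same way. Then, for every $z$,*
$$\varphi\le\varphi'+\langle d,p-p'\rangle,\qquad MF(z)\le\varphi+\tfrac12\|Mz-p\|^2 .$$

*Proof.* The first inequality is a rearrangement of
$$F(y')\ge F(y)+\langle d,y'-y\rangle+\|d-d'\|^2/(2M),$$
see [15, Theorem 2.1.5]. The second is the quadratic upper bound for $F$ at $y$. □

## 2. The algorithm.

We write one iteration for all three methods. If $\Omega=\mathbb R^n$, the sequences $x_k,v_k$ do not depend on $c$.

**Algorithm 1.** *Projection of the stored vectors*

> Data: $x_0,v_0\in\Omega$, $c>-1$, parameters $\theta_k\in(0,1]$ and $a_k\ge1$.
>
> FOR $k=0,1,\dots$
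>
> - Set $y_k=x_k+\theta_k(v_k-x_k)$ and $g_k=\nabla f(y_k)$.
> - Take the unconstrained step:
> $$\tilde x=y_k-\frac{g_k}L,\qquad \tilde v=v_k-\frac{a_k}L\big(g_k+\mu(v_k-y_k)\big),\qquad \tilde w=\frac{a_k\tilde x+c\tilde v}{a_k+c}.$$
> - Project: $w_{k+1}=P_\Omega(\tilde w)$ and $v_{k+1}=P_\Omega(\tilde v)$.
> - Recover the iterate: $x_{k+1}=w_{k+1}+\dfrac c{a_k}(w_{k+1}-v_{k+1})$.

The *projected gradient point* is $\hat x_{k+1}=P_\Omega(\tilde x)$. It serves only as an output, and equals $x_{k+1}$ when $c=0$.

**The parameters:** in the first two choices $\mu=0$, $v_0=x_0$, and
$$A_{k+1}=A_k+a_k,\qquad \theta_k=a_k/A_{k+1}.\tag{2.1}$$

- **(Nes)** Nesterov's method: $A_0\ge0$ and $a_k^2=A_{k+1}$.
- **(OGM)** The optimized gradient method: $A_0=0$ and $a_k^2=2A_{k+1}$.
- **(TM)** The triple momentum method: $\sigma=\sqrt q>0$, $a_k=1/\sigma$ and $\theta_k=2\sigma/(1+\sigma)$.

With $c=0$, (Nes) is the basic algorithm of [8] for $\mu=0$ and known $L$, with curvatures $\gamma_k=L/A_k$. To obtain (OGM) from that algorithm, start with $\alpha_0=1$ and replace $L$ by $L/2$ in its equation for $\alpha$.

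### 2.1. Analysis of an iteration.

In all proofs we normalize $L=1$, $x^*=0$, $f^*=0$, and set $b=1+c$. We often omit $k$, marking the next and previous indices by $+$ and $-$. The vectors
$$t=\frac{\tilde v-v_+}a,\qquad s=\frac{a+c}{ab}(\tilde w-w_+)$$
are normal to $\Omega$ at $v_+$ and $w_+$, respectively. Define $r=\tilde x-x_+$ and $m=\tilde x-t$. Substitution gives
$$r=bs-ct,\qquad m-x_+=r-t=b(s-t),\tag{2.2}$$
$$m=\eta x+\Big(1-\eta-\frac1a\Big)v+\frac1a v_+,\qquad \eta=(1-q)(1-\theta).\tag{2.3}$$
For all parameters used below, (2.3) is a convex combination.

**Lemma 2.1.** *Let $c\le0$ and $x,v\in\Omega$, and put $E=b\langle s,w_+-v_+\rangle\ge0$. Then $x_+\in\Omega$, and*
$$\langle r,z-v_+\rangle\le E\quad(z\in\Omega),\qquad \langle r,r-t\rangle\le-E/a .$$

*Proof.* We have $x_+=w_+-(c/a)(v_+-w_+)\in[w_+,v_+]$. The first inequality follows from
$$\langle r,z-v_+\rangle=E+b\langle s,z-w_+\rangle-c\langle t,z-v_+\rangle .$$
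Since $r=s+c(s-t)$, equation (2.2) gives
$$\langle r,r-t\rangle=\langle s,m-x_+\rangle+cb\|s-t\|^2\le\langle s,m-x_+\rangle .$$
By (2.3), $\langle s,m-w_+\rangle\le\langle s,v_+-w_+\rangle/a$. Adding $\langle s,w_+-x_+\rangle=c\langle s,v_+-w_+\rangle/a$ proves the second inequality. □

In particular, for $c\le0$ every iterate and every gradient point is feasible.

### 2.2. Complexity of Nesterov's method.

For $c>0$ the point $x_k$ may leave $\Omega$, and the argument of [8] no longer applies. We compare instead with an average of earlier stored vectors.

**Theorem 2.2.** *For (Nes) with $-1<c\le1$, any $A_0\ge0$ and $k\ge1$,*
$$f(\hat x_k)-f^*\le\frac{A_0(f(x_0)-f^*)+\frac L2\|x_0-x^*\|^2}{A_k}.$$

*Proof.* Call the numerator $\Phi$, and apply Lemma 1.1 to $f$ at the points $y_k$. Then $p_k=y_k-g_k=x_{k+1}+r_k$. Since $\hat x_{N+1}=P_\Omega(p_N)$, it suffices to find, for each $N\ge0$, a point $z\in\Omega$ with
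$$A_{N+1}\big(\varphi_N+\tfrac12\|z-p_N\|^2\big)\le\Phi .\tag{2.4}$$

*The basic estimate.* Convexity gives $\varphi\le\langle g,p\rangle+\frac12\|g\|^2$. Multiply this by $a$ and add $A$ times $\varphi\le\varphi_-+\langle g,p-p_-\rangle$. Using $A_+y=Ax+av$, we get
$$A_+\varphi-A\varphi_-\le a\langle g,v\rangle-(A_+-a/2)\|g\|^2-A\langle g,r_-\rangle .$$
For $k=0$, where $y_0=x_0=v_0$, use instead
$$A_1\varphi_0\le A_0f(x_0)+a_0\langle g_0,v_0\rangle-\tfrac12A_1\|g_0\|^2.$$
Squaring $v_++at=v-ag$ and using $\langle t,v_+\rangle\ge0$ gives
$$\tfrac12\|v_+\|^2-\tfrac12\|v\|^2\le-a\langle g,v\rangle+\tfrac12A_+(\|g\|^2-\|t\|^2).$$
Summation yields
$$A_{N+1}\big(\varphi_N+\tfrac12\|t_N\|^2\big)\le\Phi+\sum_{k<N}A_{k+1}J_k,\tag{2.5}$$
where $J_k=-\frac12\|g_{k+1}\|^2-\frac12\|t_k\|^2-\langle g_{k+1},r_k\rangle$.

If $c\le0$, Lemma 2.1 gives $\|r_k\|\le\|t_k\|$. Hence $J_k\le0$, and $z=x_{N+1}$ satisfies (2.4).

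From now on let $0<c\le1$. Expansion shows that
$$J_k=b\langle s_k,s_k-t_k\rangle-\tfrac b4\|g_{k+1}+2s_k-t_k\|^2-\tfrac{1-c}4\|g_{k+1}+t_k\|^2 .\tag{2.6}$$

*Averaging.* Define
$$D_k=bA_{k+1}(s_k-t_k),\qquad B_k=bA_{k+1}(g_{k+1}+s_{k+1})\ \ (k<N),\qquad B_N=0,$$
$$Z_0=0,\qquad Z_{k+1}=\tfrac12(Z_k+D_k+B_k),\qquad X_k=Z_{k+1}-B_k .$$
We claim that
$$\langle s_k,X_k\rangle\le0\quad(k\le N),\qquad z:=x_{N+1}+X_N/A_{N+1}\in\Omega .\tag{2.7}$$

For $i\ge1$ let $w_i'=(1+c/a_{i-1})w_i=x_i+(c/a_{i-1})v_i$. From (2.2) and (2.3),
$$D_k=A_kx_k+a_kv_{k+1}-A_{k+1}x_{k+1},\qquad b(g+s)=y-x_++\tfrac ca(v-v_+).$$
In terms of the stored vectors, these become
$$D_k=A_kw_k'-ca_{k-1}v_k+ba_kv_{k+1}-A_{k+1}w'_{k+1},$$
$$B_k=A_{k+1}\big[(1-1/a_{k+1})w'_{k+1}-w'_{k+2}\big]+\beta_kv_{k+1}\qquad(k<N),$$
where
$$\beta_k=a_k^2\big(b/a_{k+1}-ca_k/a_{k+1}^2\big)\in[0,ba_k].$$
In $D_0$ the first two terms are replaced by $A_0x_0$. Put $\beta_N=0$.

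Each $D_k$ and $B_k$ is thus a combination of points of $\Omega$ with total weight zero. The same holds for
$$2X_k=D_k-B_k+\sum_{j=1}^k2^{-j}(D_{k-j}+B_{k-j}).$$
In this combination, $x_0$ and $w'_{k+2}$ have nonnegative coefficients, and $v_{k+1}$ has coefficient $ba_k-\beta_k\ge0$. For $1\le i\le k$, the coefficient of $v_i$ is
$$2^{i-k}\big[(b/2-c)a_{i-1}+\beta_{i-1}/2\big]\ge0,$$
because $c\le1$. The coefficient of $w_i'$ is at least
$$2^{i-k}\big[A_i-A_i/(2a_i)-A_{i-1}/4\big]\ge0 .$$
So $X_k$ is a nonnegative combination of directions from $w_{k+1}$ to points of $\Omega$. This proves the first part of (2.7).

In $A_{N+1}z$, the coefficient of $v_{N+1}$ is $(b/2-c)a_N\ge0$, and that of $w'_{N+1}$ is at least $A_{N+1}/2-A_N/4\ge0$. The others have just been checked. Thus $z$ is a convex combination of feasible points, which proves (2.7).

*Summation.* We have $D_k=X_k+Z_{k+1}-Z_k$ and, for $k<N$,
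$$u:=g_{k+1}+2s_k-t_k=\frac{2Z_{k+1}-Z_k}{bA_{k+1}}-(s_{k+1}-s_k).$$
Insert these in (2.6). Use (2.7) and
$$-\tfrac14bA_{k+1}\|u\|^2\le-\langle u,Z_{k+1}\rangle+\frac{\|Z_{k+1}\|^2}{bA_{k+1}}.$$
The result is
$$A_{k+1}J_k\le\langle s_{k+1},Z_{k+1}\rangle-\langle s_k,Z_k\rangle-\frac{\langle Z_{k+1}-Z_k,Z_{k+1}\rangle}{bA_{k+1}}\le Q_{k+1}-Q_k,$$
where $Q_k=\langle s_k,Z_k\rangle-\|Z_k\|^2/(2bA_{k+1})$. The last step uses that $A_k$ increases.

The sum in (2.5) is therefore at most $Q_N\le Q_N-\langle s_N,X_N\rangle$. Set $\zeta=Z_N/(bA_{N+1})$ and omit the index $N$. We obtain
$$\varphi+S\le\frac{\Phi}{A_{N+1}},\qquad S=\tfrac12\|t\|^2+\tfrac b2\big(\|\zeta\|^2-\langle s,\zeta\rangle+\langle s,s-t\rangle\big).$$
Finally, $p-z=\frac b2(s-\zeta)+(1-\frac b2)t$ is a convex combination, so
$$\tfrac12\|p-z\|^2\le\tfrac b4\|s-\zeta\|^2+\big(\tfrac12-\tfrac b4\big)\|t\|^2=S-\tfrac b4\big(\|s-t\|^2+\|\zeta\|^2\big)\le S .$$
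This proves (2.4). □

### 2.3. Complexity of the faster methods.

Here $c\le0$. Put
$$g^*=\nabla f(0),\qquad h(z)=\langle g^*,z\rangle,\qquad \bar r=r+g^*,\qquad \bar t=t+g^*.$$
On $\Omega$ we have $0\le h\le f$. The function $F=f-h-\frac q2\|\cdot\|^2$ is convex, has $(1-q)$-Lipschitz gradient, and has minimum value $0$ at the origin. Lemma 1.1, applied to $F$ at $y$, gives
$$0\le\varphi\le\langle d,p\rangle,\qquad p=(1-q)y-d=x_++\bar r,\qquad v_+=(1-qa)v-a(d+\bar t).\tag{2.8}$$
For $z\in\Omega$, normality of $t$ and Lemma 2.1 become
$$\langle\bar t,z-v_+\rangle\le h(z)-h(v_+),\qquad \langle\bar r,z-v_+\rangle\le h(z)-h(v_+)+E,\tag{2.9}$$
$$h(x_+)+E/a\le h(m)-\langle\bar r,\bar r-\bar t\rangle .\tag{2.10}$$
In particular, $\langle\bar t,v_+\rangle\ge h(v_+)\ge0$.

**Theorem 2.3.** *Let $\mu=0$, $-1<c\le0$ and $v_0=x_0$. Use (2.1) with $A_0=0$ and a nondecreasing sequence $a_k$ such that $A_{k+1}\le a_k^2\le2A_{k+1}$. Then, for $k\ge1$,*
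$$f(x_k)-f^*\le\frac{\frac L2\|x_0-x^*\|^2+\langle\nabla f(x^*),x_0-x^*\rangle}{A_k}.$$

*Proof.* Let $\Phi_0$ be the numerator, and define
$$\Phi_+=A_+\Big(\varphi+\tfrac12\|\bar r\|^2+h(x_+)+\frac Ea\Big)+h(v_+)+\tfrac12\|v_+\|^2 .$$
By Lemma 1.1, $\Phi_+\ge A_+f(x_+)$. We show that $\Phi_+\le\Phi$. For $k=0$, the terms multiplied by $A_0$ are absent.

Lemma 1.1, (2.8) and (2.9) give
$$A_+\varphi-A\varphi_-\le a\langle d,v\rangle-A_+\|d\|^2-A\langle d,\bar r_-\rangle,$$
$$\tfrac12\|v_+\|^2-\tfrac12\|v\|^2\le-a\langle d,v\rangle+\tfrac{a^2}2(\|d\|^2-\|\bar t\|^2)-ah(v_+).$$
We have $d+\bar t=(v-v_+)/a$. Hence (2.9), at the present and previous iterations, gives
$$\|\bar t\|^2-\|d\|^2\le2\langle\bar t,d+\bar t\rangle\le\tfrac2a\big(h(v)-h(v_+)\big),$$
$$-\langle d,\bar r_-\rangle\le\langle\bar r_-,\bar t\rangle+\tfrac1a\big(h(v_+)-h(v)+E_-\big).$$
Add these four inequalities with weights $1$, $1$, $A_+-a^2/2$ and $A$. Add also $A_+$ times (2.10), in which
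$$A_+h(m)=Ah(x)+(a-A_+/a)h(v)+(A_+/a)h(v_+).$$
All terms in $d$ cancel, and the terms in $h(v),h(v_+)$ add up to $h(v)-h(v_+)$. What remains is
$$\Phi_+-\Phi\le-\tfrac{A_+}2\|\bar r-\bar t\|^2-\tfrac A2\|\bar r_--\bar t\|^2-\tfrac a2\|\bar t\|^2-A\Big(\frac1{a_-}-\frac1a\Big)E_-\le0 .\qquad\square$$

**Corollary 2.4.** *Given $\bar x\in\Omega$, start (OGM) with $-1<c\le0$ at $x_0=P_\Omega(\bar x-\nabla f(\bar x)/L)$. After $k\ge1$ gradient evaluations in total, all at feasible points,*
$$f(x_{k-1})-f^*\le\frac{L\|\bar x-x^*\|^2}{k^2}.$$

*Proof.* The projected gradient inequality [3, Lemma 2.3] gives $f(x_0)+\frac12\|x_0\|^2\le\frac12\|\bar x\|^2$. This settles $k=1$ and bounds the numerator in Theorem 2.3. Also $a_0=2$ and $a_j=1+(1+a_{j-1}^2)^{1/2}\ge a_{j-1}+1$. Hence $A_{k-1}\ge k^2/2$ for $k\ge2$. □

**Theorem 2.5.** *For (TM) with $0<q\le1/4$, $-1<c\le0$, any $x_0,v_0\in\Omega$ and $k\ge1$,*
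$$f(x_k)-f^*\le210\,\Delta\,\tau^{k-1},\qquad \tau=\frac{(1-\sqrt q)^2}{1-q/2},$$
*where $\Delta=\max_{z\in\{x_0,v_0\}}\big(f(z)-f^*+\frac L2\|z-x^*\|^2\big)$.*

*Proof.* Let $\rho=1-\sigma\ge1/2$. Then
$$p=\rho^2x+2\sigma\rho v-d,\qquad \sigma v_++\bar t=\sigma\rho v-d,\qquad m=\rho^2x+\sigma\rho v+\sigma v_+ .\tag{2.11}$$
Define
$$W_+=\varphi+q\|v_+\|^2+qh(v_+)+\rho\big(\tfrac12\|\bar r\|^2+h(x_+)+\sigma E\big).$$

*Contraction.* Let $k\ge1$. Add $\varphi-\rho^2\varphi_-\le\langle d,p-\rho^2p_-\rangle$ to the square of the middle identity in (2.11):
$$\varphi+q\|v_+\|^2-\rho^2(\varphi_-+q\|v\|^2)\le-\|\bar t\|^2-2\sigma\langle\bar t,v_+\rangle-\rho^2\langle d,\bar r_-\rangle .$$
Since $-d=\sigma\rho(v_+-v)+qv_++\bar t$, inequality (2.9) gives
$$-\langle d,\bar r_-\rangle\le\sigma\rho\big(h(v_+)-h(v)+E_-\big)+\tfrac\rho2\|\bar r_-\|^2+\tfrac1{2\rho}\|\bar t+qv_+\|^2 .$$
Substitute this and add $\rho$ times (2.10):
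$$W_+-\rho^2W\le-\sigma\|\bar t\|^2-\tfrac\rho2\|r-t\|^2+\tfrac{\rho q^2}2\|v_+\|^2+\sigma(1+\rho^3)h(v_+)-(2\sigma-\rho q)\langle\bar t,v_+\rangle .$$
The last two terms have a nonpositive sum, because $\rho^3+\rho\sigma\le1$. Since $q\|v_+\|^2\le W_+$, it follows that
$$W_++\tfrac14\|r-t\|^2\le\tau W.\tag{2.12}$$

*The first iteration.* We have $\varphi_0\le\Delta$ and $\|d_0\|,\|p_0\|\le\|y_0\|\le\sqrt{2\Delta}$. Squaring in (2.11) gives
$$q\|v_1\|^2+2\sigma h(v_1)+\|\bar t_0\|^2\le4\Delta .$$
Thus $h(m_0)\le3\Delta$, and (2.10) gives $\frac12\|\bar r_0\|^2+h(x_1)+\sigma E_0\le5\Delta$. Hence $W_1\le10\Delta$ and $\|x_1\|\le5\sqrt\Delta$.

*Function values.* Put $\ell_k=(10\Delta\tau^{k-1})^{1/2}$, so that $W_k\le\ell_k^2$ and $\rho\ell_k\le\ell_{k+1}$. From $x_+=m-(r-t)$ and (2.12),
$$\|x_{k+1}\|\le\rho^2\|x_k\|+4\ell_{k+1}.$$
By induction, $\|x_k\|\le4\ell_k/\sigma$. Lemma 1.1 now gives
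$$(1-q)F(x_k)\le\varphi_{k-1}+\|\bar r_{k-1}\|^2+q^2\|x_k\|^2\le8\ell_k^2.$$
Together with $\frac q2\|x_k\|^2\le8\ell_k^2$ and $h(x_k)\le2\ell_k^2$, this yields $f(x_k)\le21\ell_k^2$. □

## 3. Sharpness of the thresholds.

For Nesterov's method, one dimension suffices.

**Theorem 3.1.** *Let $c>1$, and let $A_0$ be so large that $a_0>2c/(c-1)$. There is a quadratic on $\Omega=[-1,1]$ for which (Nes) cycles and $f(\hat x_k)-f^*$ is a positive constant.*

*Proof.* The numbers $b_k=a_k(1+c)/(a_k+c)$ satisfy $2<b_0\le b_k\le a_k$. Take $f(x)=x^2/b_0$ and $x_0=1$. If $x_k=v_k=1$, then
$$\tilde w=1-2b_k/b_0\le-1,\qquad \tilde v=1-2a_k/b_0\le-1.$$
So $x_{k+1}=v_{k+1}=-1$. By symmetry the method cycles, with $|\hat x_k|=1-2/b_0$. □

For the faster methods we must exploit an arbitrarily small $c>0$. If only the center is moved by its projection, then $x_+=\tilde x+ct$: the iterate is pushed along the outward normal. We build trajectories on which these pushes accumulate.

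**Lemma 3.2.** *Consider finite or periodic sequences $x_k,v_k,g_k,t_k$. Put $y_k=x_k+\theta_k(v_k-x_k)$ and $p_k=y_k-g_k$. Suppose that*
$$x_{k+1}=p_k+ct_k,\qquad v_{k+1}=v_k-a_k\big(g_k+q(v_k-y_k)+t_k\big),\tag{3.1}$$
*and that, for some $\nu\in(0,1)$ and all $k,j$,*
$$\langle g_k-\nu y_k,p_k-z\rangle\ge0\quad\text{for }z\in\{0,p_j\},\tag{3.2}$$
$$\langle t_k,v_{k+1}-z\rangle\ge0\quad\text{for }z\in\{0,x_j,v_j,p_j\}.\tag{3.3}$$
*Then Algorithm 1 with $L=1$ generates these sequences, with $\hat x_{k+1}=p_k$, on some problem (P). In this problem $\Omega$ is a polytope containing $0$, $f$ is $\nu$-strongly convex, and $\nabla f(0)=0$.*

*Proof.* Take $C=\operatorname{conv}\{0,p_j\}$, $\Omega=\operatorname{conv}\{0,x_j,v_j,p_j\}$ and
$$f(z)=\frac{\operatorname{dist}((1-\nu)z,C)^2}{2(1-\nu)}+\frac\nu2\|z\|^2 .$$
Its gradient $z-P_C((1-\nu)z)$ is 1-Lipschitz, and by (3.2) equals $g_k$ at $y_k$. By (3.3), $\tilde v=v_{k+1}+a_kt_k$ projects to $v_{k+1}$. Finally, $\tilde w=(a_kx_{k+1}+cv_{k+1})/(a_k+c)$ already lies in $\Omega$, since $c>0$. □

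**A model trajectory:** let $(e_k)$ be orthonormal, and fix an integer $K\ge1$ with $c(K+1)>2$. For $\varepsilon>0$ define
$$t_k^\circ=\varepsilon\Big(e_{k+2}-\sum_{j=2}^{2K}(K-j/2)\,e_{k+1+j}\Big),$$
$$x_k^\circ=e_{k+1}+e_k-\tfrac b2t_k^\circ,\qquad u_k^\circ=e_{k+1}-e_k-\tfrac b2t_k^\circ,$$
$$g_k^\circ=u_k^\circ-u_{k+1}^\circ-t_k^\circ,\qquad p_k^\circ=x_{k+1}^\circ-ct_k^\circ=x_k^\circ+2u_k^\circ-g_k^\circ .$$
These vectors solve the limit of (3.1) as $a_k\to\infty$ and $a_k\theta_k\to2$, with $u_k$ in place of $v_k/a_k$. Each lies in the span of $e_k,\dots,e_{k+2K+1}$.

**Lemma 3.3.** *For all small $\varepsilon>0$,*
$$\langle g_k^\circ,p_k^\circ-z\rangle>0\quad\text{for } z=0,\quad z=p_j^\circ\ (j\ne k),\quad z=x_j^\circ\ (j<k),$$
$$\langle t_k^\circ,u_{k+1}^\circ-z\rangle>0\quad\text{for } z=0,\quad z=u_j^\circ\ (j\ne k+1).$$

*Proof.* By shift invariance and bounded supports, there are only finitely many distinct inequalities.

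The product $\langle t_k^\circ,e_{j+1}-e_j\rangle$ equals $\varepsilon$ for $j=k+1$, equals $-K\varepsilon$ for $j=k+2$, and lies in $[0,\varepsilon/2]$ otherwise. It differs from $\langle t_k^\circ,u_j^\circ\rangle$ by $O(\varepsilon^2)$. This proves the second line.

At $\varepsilon=0$ we have $g_k^\circ=2e_{k+1}-e_k-e_{k+2}$ and $p_j^\circ=e_{j+1}+e_{j+2}$. Every expression in the first line is then at least 1, except for $z=p_{k-1}^\circ$. For that one, use
$$p_k^\circ-p_{k-1}^\circ=2u_k^\circ-g_k^\circ+ct_{k-1}^\circ$$
and $\|u_k^\circ\|=\|u_{k+1}^\circ\|$ to obtain
$$\begin{aligned}\langle g_k^\circ,p_k^\circ-p_{k-1}^\circ\rangle&=\|u_k^\circ\|^2-\|u_{k+1}^\circ+t_k^\circ\|^2+c\langle g_k^\circ,t_{k-1}^\circ\rangle\\&=\big(c(K+1)-2\big)\varepsilon+O(\varepsilon^2)>0 .\qquad\square\end{aligned}$$

Fix such an $\varepsilon$, with $c\varepsilon<1/4$.

**Theorem 3.4.** *For every $c>0$ and all sufficiently small $q>0$, there is a problem (P) in dimension $n=4K+4$ on which (TM), from a suitable pair $x_0,v_0\in\Omega$, follows a periodic orbit that avoids the solution.*

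*Proof.* Read the indices modulo $n$. The supports have length at most $n/2$, so Lemma 3.3 remains valid for $z=0$, $p_j^\circ$ and $u_j^\circ$. With $\rho=1-\sigma$ and $t_k=t_k^\circ$, set
$$u_k=\frac{2e_{k+1}-2\rho^2e_k-bt_k}{\rho(1+\rho)},\qquad x_k=u_k+2e_k,\qquad v_k=\frac{u_k}{\sigma},$$
$$g_k=qy_k+\rho u_k-u_{k+1}-t_k .$$
Substitution verifies (3.1).

As $\sigma\to0$, the vectors $u_k,x_k,p_k$ and $g_k-qy_k$ tend to those of the model. So (3.2) holds with $\nu=q$, and (3.3) holds for $z=0$ and $z=v_j$. It holds also for the bounded vectors $x_j,p_j$, because $\langle t_k,v_{k+1}\rangle\to\infty$. Lemma 3.2 applies, and $x_k\ne0=x^*$. □

For (OGM) we must also reach the model from the prescribed start $v_0=x_0$.

**Theorem 3.5.** *For every $c>0$ there are $\lambda>1$, $\kappa>0$ and an integer $J$ with the following property. For each $N\ge J$ there is a problem (P) in dimension at most $N+J$, with a unique solution and $\nabla f(x^*)=0$, on which (OGM) satisfies*
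$$f(z)-f^*\ge\kappa\lambda^{2N}L\|x_0-x^*\|^2>0$$
*for $z=\hat x_N$ and for every $z\in[x_N,v_N]$.*

*Proof.* *The trajectory.* Given vectors $\pi_k$ and $t_k$ with $t_0=0$, put $x_0=v_0=\pi_1$ and
$$x_k=\frac{\pi_k+\pi_{k+1}-a_kbt_k}{a_{k-1}+a_k-2},\qquad v_k=a_{k-1}x_k-\pi_k\qquad(k\ge1),$$
$$g_k=(v_k-v_{k+1})/a_k-t_k\qquad(k\ge0).$$
Since $a_k\theta_k=2$, relation (3.1) reduces to $\pi_{k+1}=(a_k-2)x_k+v_k+a_kbt_k$, which holds. Choose
$$\pi_k=\begin{cases}\delta_ke_k,&1\le k<J,\\ 2a_k\lambda^ke_k,&k\ge J,\end{cases}\qquad t_k=\begin{cases}0,&k<J-1,\\ \lambda^kt_k^\circ,&k\ge J-1,\end{cases}$$
with positive numbers $\delta_k$ to be fixed later.

*The late indices.* Let $k\ge J-1$ and disregard the coordinates $e_i$ with $i<J$. Since $a_k\to\infty$ and $a_{k+1}/a_k\to1$, the vectors $\lambda^{-k}(x_k,v_k/a_k,g_k,p_k)$ approach those of the model, uniformly in $k$, as $J\to\infty$ and $\lambda\downarrow1$. Only boundedly many neighboring indices give nonzero inner products. We can therefore fix $J\ge2K+2$ and $\lambda>1$, independently of the $\delta_i$, so that Lemma 3.3 gives the following two facts.

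- Inequality (3.3) holds for all $k,j$. Each nonzero $t_k$ is orthogonal to $e_1,\dots,e_J$, so the early coordinates play no role. Its products with $x_j,p_j$ are $O(\lambda^{2k})$, whereas $\langle t_k,v_{k+1}\rangle$ is of order $a_k\lambda^{2k}$.
- The numbers $\lambda^{-2k}\langle g_k,p_k-z\rangle$ have a positive lower bound for $k\ge J-1$, when $z=0$ or $z=p_j$ with $j\ge J-1$, $j\ne k$. The same holds for $k\ge J$ and $j\le J-2$, because $p_{J-2}=x_{J-1}$ and the earlier $p_j$ are orthogonal to $g_k$.

*The early indices.* For $1\le i<J$, the coordinate $e_i$ occurs among the $p_j$ only in $p_{i-2},p_{i-1}$, with positive coefficients. Among the $g_j$ it occurs only in $g_{i-2},g_{i-1},g_i$, with signs $-,+,-$; this uses $a_i>2$. All these coefficients are fixed multiples of $\delta_i$.

Each remaining product $\langle g_k,p_k-z\rangle$ is therefore a linear function of the $\delta_i^2$, plus a constant. There are three cases.

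- If $k\le J-2$, and $z=0$ or $z=p_j$ with $j>k$, the smallest index that occurs is $i=k+1$. Its coefficient is positive.
- If $k\le J-1$ and $z=p_{k-1}$ or $p_{k-2}$, the smallest index is $i=k$. Its coefficient is positive.
- If $k\le J-1$ and $z=p_j$ with $j\le k-3$, the product equals that for $z=0$.

Only finitely many distinct products arise. Choosing $\delta_{J-1},\dots,\delta_1$ successively large makes them all positive.

*Conclusion.* We have $\langle y_k,p_k-z\rangle=O(\lambda^{2k})$, uniformly for $z\in\{0,p_j\}$. Thus (3.2) holds for all $k,j$ with a single small $\nu>0$. Apply Lemma 3.2 to the first $N$ iterations, which involve at most $N+2K+2$ coordinates.

By closeness to the model, the $e_{N+1}$-coordinate of each of $x_N$, $v_N$ and $\hat x_N=p_{N-1}$ is at least $\lambda^N/2$. Hence $f(z)\ge\nu\lambda^{2N}/8$ for the stated points. Neither $\nu$ nor $\|x_0\|=\delta_1$ depends on $N$. □

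## 4. Comments.

Our convergence proofs use a known Lipschitz constant on the whole space. The algorithm of [8] needs one only on $\Omega$, and can estimate it. Theorem 3.5 concerns the current iterate, not the best point visited.

We have not determined the threshold for the intermediate methods $a_k^2=\omega A_{k+1}$ with $1<\omega<2$; Theorem 2.3 covers $c\le0$. We also do not know whether the factor $1/(1-q/2)$ in Theorem 2.5 is necessary.
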